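\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eb}{\epsilon_{\mathrm{bias}}}
\newcommand{\cs}{c_{\mathrm{slater}}}
\newcommand{\JL}{J_{\mathrm{L}}}
\newcommand{\JD}{J_{\mathrm{D}}}
\newcommand{\Sec}{\mathsf{S}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{Constraints Square the Sample Complexity of Batch\\ Reinforcement Learning with General Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discounted constrained Markov Decision Process (CMDP) that must be solved from one batch of trajectories with good coverage. The learner has a general $\dd$-parameter function class, and knows only that the class contains the optimal action-value function of each Lagrangian reward $r+\lambda c$. In this setting $\tO(\epsilon^{-2})$ samples suffice to solve all the unconstrained Lagrangian problems and to estimate the optimal value of the CMDP. We prove that finding a policy with $\epsilon$ optimality gap and $\epsilon$ constraint violation has minimax sample complexity $\tilde\Theta(\epsilon^{-4})$, up to factors polynomial in the other problem parameters. The constraint also raises the optimal error floor due to misspecification from $\eb^{1/2}$ to $\eb^{1/4}$. The upper bound is attained by a new Secant Tracking algorithm, which never evaluates a policy. A second batch, collected with only three policies, restores both the $\epsilon^{-2}$ rate and the $\eb^{1/2}$ floor.
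\end{abstract}

\section{Introduction}

In a constrained Markov Decision Process (CMDP), an agent maximizes its discounted reward while keeping a second discounted sum above a threshold. A recurring finding of the theory is that the constraint is statistically cheap. Provided a violation of $\epsilon$ is tolerated, $\tO(\epsilon^{-2})$ samples suffice in tabular problems \cite{vaswani2022,chen2022} and in linear ones \cite{miryoosefi2022,hong2024linear}, just as they do without the constraint. Mondal and Aggarwal \cite{mondal2024} carried this conclusion over to general parameterizations, improving the $\tO(\epsilon^{-4})$ bound of \cite{bai2023} to $\tO(\epsilon^{-2})$. The usual explanation is Lagrangian duality: a CMDP amounts to a one-parameter family of ordinary MDPs with rewards $r+\lambda c$.

These results use a second ingredient besides duality. They need to evaluate the cost of the policies that the algorithm produces. This is done either by deploying those policies, or by assuming that the values of \emph{all} of them can be represented. The algorithm of \cite{mondal2024} deploys on the order of $\epsilon^{-2}$ policies, which need not be feasible. Its analysis also assumes small compatible approximation error and Fisher non-degeneracy at every parameter, a combination that was recently shown to be very restrictive \cite{naskar2026}. In a safety-critical application one would rather learn from logged data, and ask the parameterization to represent only the solutions of the Lagrangian problems. This leads to the following question: \textit{``If a batch of data is enough to solve every Lagrangian MDP to accuracy $\epsilon$, is a comparable batch enough to solve the CMDP?''}

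We show that the answer is no, and we determine the price. Suppose that the class realizes the optimal action values of $r+\lambda c$ for every relevant $\lambda$, and that the logging policy satisfies the coverage condition of \cite{xie2021}. Up to factors polynomial in the other problem parameters, the following statements hold.
\begin{itemize}
\item With one batch, $\tO(\epsilon^{-4})$ trajectories are sufficient for the CMDP (Theorem \ref{thm:one}) and $\Omega(\epsilon^{-4})$ are necessary (Theorem \ref{thm:lower}). The lower bound needs only one constraint, two actions, a linear class and a horizon of order $\log(1/\epsilon)$. It holds even if the learner designs the batch itself.
\item One batch of $\tO(\epsilon^{-2})$ trajectories solves every Lagrangian MDP and determines the optimal value of the CMDP. It also yields three policies, some mixture of which solves the CMDP. A second batch of the same size finds the mixture (Theorem \ref{thm:two}).
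\item With mean-squared misspecification $\eb$, the error floor of sample-efficient one-batch learners is of order $\eb^{1/4}$. With two batches, or without the constraint, $\eb^{1/2}$ is achievable.
\item If realizability holds only at the solution of the CMDP, a single batch must be exponentially large in the horizon.
\end{itemize}
We know of no earlier setting in which a constraint changes the minimax exponent of $1/\epsilon$.

\subsection{Challenges and Key Insights}

For the lower bound, it is not enough to show that some policies are hard to evaluate, because the learner is free to return one that is easy to evaluate. Moreover, realizability for all $\lambda$ prevents us from hiding anything that affects an exactly optimal policy. Our construction hides an imbalance between states that are exactly tied. Optimal policies treat tied states alike and do not feel the imbalance. We place about $1/\epsilon$ states on a line, with rewards that increase in steps of order $\epsilon^2$, and we tie neighbors according to one of two interleaved pairings. A near-optimal policy must change its behavior along the line, so it must separate tied states in at least one of the pairings. A summation by parts makes this exact: the two hidden costs add up to a multiple of the policy's gain. Telling the two pairings apart takes $\epsilon^{-4}$ samples.

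For the upper bound, the cost of the output must be controlled with no access to its value function. The only information about costs lies in the slopes of the optimal values as functions of $\lambda$. A secant over a window of width $\epsilon$ can be estimated to accuracy $\epsilon$ from values of accuracy $\epsilon^2$, and secants satisfy the Bellman equation exactly. They need not be the values of any policy. We show, however, that a secant of the state value is nearly dominated by a mixture of secants of the action values over the same or adjacent windows (Lemma \ref{lem:game}). Our policy therefore lets the multiplier move by at most one window at each step of the trajectory.

\subsection{Related Works}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Result & Data & What must be represented & Samples\\
\hline
PD-ANPG \cite{mondal2024} & On-policy & Advantages of every $\pi_\theta$ & $\tO(\epsilon^{-2})$\\
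\hline
PDCA \cite{hong2024pdca} & One batch & Values of every policy, density ratios & $\tO(\epsilon^{-2})$\\
\hline
\textbf{Theorem \ref{thm:one}} & One batch & Optimal Lagrangian values & $\tO(\epsilon^{-4})$\\
\hline
\textbf{Theorem \ref{thm:lower}} & One batch & Optimal Lagrangian values & $\Omega(\epsilon^{-4})$\\
\hline
\textbf{Theorem \ref{thm:two}} & Two batches & Optimal Lagrangian values & $\tO(\epsilon^{-2})$\\
\hline
\textbf{Theorem \ref{thm:two}}, no constraint & One batch & Optimal values & $\tO(\epsilon^{-2})$\\
\hline
\end{tabular}
\caption{Dependence on $\epsilon$ under general function approximation. The first row assumes Fisher non-degeneracy. The other rows assume coverage, in different forms.}
\label{tab:summary}
\end{table}

\textbf{Unconstrained RL:} Classical analyses of batch RL assume Bellman completeness \cite{chen2019}. Realizability and ordinary concentrability alone do not give polynomial bounds \cite{foster2022,jia2024}. With trajectory data they do if the values of all policies are linear \cite{tkachuk2024,tkachuk2025,zheng2026}. Xie and Jiang \cite{xie2021} showed that realizability of the optimal value function suffices under pushforward coverage, a condition that goes back to \cite{munos2003}. We work in their setting, and Algorithm \ref{alg:tournament} is a variant of their pairwise tournament. Their unconstrained rate is $\epsilon^{-4}$ because of a discretization step. We use threshold tests to obtain $\epsilon^{-2}$, so the exponent $4$ in our results has a different origin. The device of hiding a latent bit behind a large set of state names is standard \cite{sekhari2021,foster2022,jia2024}. The interleaved ties are the new part of our construction.

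\textbf{Constrained RL:} On-policy primal-dual methods with general parameterization are analyzed in \cite{ding2020,bai2023,mondal2024}. Batch methods have been developed under Bellman completeness for both optimization and evaluation \cite{le2019}, for tabular and linear models \cite{chen2022,hong2024linear}, and under realizability of all policy values and of density ratios \cite{hong2024pdca}. In tabular CMDPs, demanding \emph{zero} violation costs extra factors of the horizon and the Slater constant, but the exponent of $1/\epsilon$ remains $2$ \cite{vaswani2022}. The idea of carrying a budget or a promised value along the trajectory is classical in constrained planning \cite{chen2004,carrara2019}. Our contribution there is to restrict the promises to secants, which can be estimated from optimal values alone. Table \ref{tab:summary} summarizes the comparison.

\section{Formulation}

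A CMDP is a tuple $(\mathcal S,\mathcal A,r,c,P,\gamma,\rho)$ with a countable state space $\mathcal S$, a finite action space $\mathcal A$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$, a cost $c:\mathcal S\times\mathcal A\to[-1,1]$, a transition kernel $P$, a discount factor $\gamma$, and an initial distribution $\rho$. We write $H\triangleq(1-\gamma)^{-1}$. Policies may be randomized and may depend on the history, so mixtures of policies are policies. For $g\in\{r,c\}$, let $J_g(\pi)\triangleq\E_\pi[\sum_{t\ge0}\gamma^tg(s_t,a_t)]$ with $s_0\sim\rho$. For stationary $\pi$, the corresponding value functions are $Q_g^\pi$ and $V_g^\pi$. The problem is
\begin{equation}
J^*\triangleq\sup_\pi\{J_r(\pi):J_c(\pi)\ge0\}.
\end{equation}
We call $\pi$ an \emph{$\epsilon$-solution} if $J_r(\pi)\ge J^*-\epsilon$ and $J_c(\pi)\ge-\epsilon$.

\begin{assumption}\label{ass:slater}
Some policy $\bar\pi$ satisfies $J_c(\bar\pi)\ge\cs$, where $\cs\in(0,H]$ is known.
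\end{assumption}

As in \cite{mondal2024}, set $\lmax\triangleq2H/\cs\ge2$ and $\Lambda\triangleq[0,\lmax]$. Let $Q_\lambda$ and $V_\lambda$ be the \emph{optimal} value functions of the unconstrained MDP with reward $r+\lambda c$, and define
\[
\JL(\pi,\lambda)\triangleq J_r(\pi)+\lambda J_c(\pi),\qquad
\JD(\lambda)\triangleq\sup_\pi\JL(\pi,\lambda)=\E_{s\sim\rho}[V_\lambda(s)].
\]
Each of $Q_\lambda(s,a)$, $V_\lambda(s)$ and $\JD(\lambda)$ is a supremum of affine functions of $\lambda$ with slopes in $[-H,H]$. Hence each is convex and $H$-Lipschitz in $\lambda$. On $\Lambda$ they are bounded in absolute value by $B\triangleq(1+\lmax)H$. The following facts are standard \cite{altman1999,mondal2024}.

\begin{lemma}\label{lem:dual}
Under Assumption \ref{ass:slater}, $\min_{\lambda\in\Lambda}\JD(\lambda)=J^*$, and the minimum is attained at some $\lambda^*\le\lmax/2$. If $\JL(\pi,\lambda)\ge J^*-\epsilon$ for all $\lambda\in\Lambda$, then $\pi$ is an $\epsilon$-solution.
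\end{lemma}

The learner does not know $r$, $c$, $P$ or $\rho$. It is given a class of functions $f_\theta:\mathcal S\times\mathcal A\to\mathbb R$ indexed by $\theta\in\Theta\subset\mathbb R^{\dd}$, for example a neural network. A \emph{one-batch learner} fixes $n$ policies before seeing any data. It observes one trajectory of each, started from $\rho$ and including rewards and costs, and then returns a policy. A \emph{two-batch learner} may collect one more batch, chosen after it has seen the first.

Our lower bound applies to all one-batch learners. Our upper bounds collect the first batch with a given stationary logging policy $\pi_0$, whose occupancy measures are
\[
d^{\pi_0}(s)\triangleq(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s\mid\pi_0),\qquad\nu(s,a)\triangleq d^{\pi_0}(s)\pi_0(a|s).
\]

\section{Algorithm}

Fix an integer $K\ge1$, and let $\tau\triangleq\lmax/K$ and $\lambda_k\triangleq k\tau$ for $k=0,\dots,K$. The algorithm first estimates each $Q_{\lambda_k}$, and then converts the estimates into a policy.

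For the first stage, let $\mathcal F$ be a finite set of functions with values in $[-B,B]$ such that every $f_\theta$, after clipping to $[-B,B]$, is within $B/\sqrt n$ of $\mathcal F$ in the supremum norm. Each candidate in $\mathcal F$ is tested for its average Bellman error on the sets where one candidate exceeds another by a given margin. The tests are the indicator functions
\begin{equation}
\Xi\triangleq\Big\{\mathbf 1\{f-f'>iB/\sqrt n\}\ :\ f,f'\in\mathcal F,\ i\in\mathbb Z,\ 0\le i\le3\sqrt n\Big\}.
\end{equation}
Algorithm \ref{alg:tournament} stops each trajectory at an independent geometric time. Its recorded state-action pair therefore has law $\nu$, and each trajectory uses $H$ transitions on average.

\begin{algorithm}[ht]
\caption{Threshold Tournament}\label{alg:tournament}
\begin{algorithmic}[1]
\State \textbf{Input:} Logging policy $\pi_0$, class $\mathcal F$, integers $n,K$
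\For{$i=1,\dots,n$}
\State Draw $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$, $t\ge0$, and run $\pi_0$ from $\rho$ for $T+1$ transitions
\State Record the initial state $s_i^0$ and the last transition $(s_i,a_i,r_i,c_i,s_i')$
\EndFor
\For{$k=0,\dots,K$}
\State $\displaystyle\hat Q_k\gets\arg\min_{f\in\mathcal F}\max_{\xi\in\Xi}\Big|\frac1n\sum_{i=1}^n\xi(s_i,a_i)\Big(f(s_i,a_i)-r_i-\lambda_kc_i-\gamma\max_af(s_i',a)\Big)\Big|$
\State $\hat V_k\gets\max_a\hat Q_k(\cdot,a)$, \quad $\hat J_k\gets\frac1n\sum_i\hat V_k(s_i^0)$
\EndFor
\State \textbf{Output:} $\{\hat Q_k,\hat V_k,\hat J_k\}_{k=0}^K$
\end{algorithmic}
\end{algorithm}

For the second stage, call $[\lambda_{j-1},\lambda_j]$ the \emph{window} $j\in\{1,\dots,K\}$. The \emph{secant} of a sequence $u=(u_0,\dots,u_K)$ over window $j$ is the affine function
\begin{equation}\label{eq:secant}
\Sec_j[u](\lambda)\triangleq\frac{\lambda_j-\lambda}{\tau}\,u_{j-1}+\frac{\lambda-\lambda_{j-1}}{\tau}\,u_j,\qquad\lambda\in\Lambda.
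\end{equation}
We write $Q(s,a)$, $V(s)$ and $\JD$ for the sequences of true values on the grid, and $\hat Q(s,a)$, $\hat V(s)$ and $\hat J$ for their estimates. Let $\mathcal N(j)\triangleq\{j-1,j,j+1\}\cap\{1,\dots,K\}$.

\begin{algorithm}[ht]
\caption{Secant Tracking (execution of the output policy $\hat\pi$)}\label{alg:secant}
\begin{algorithmic}[1]
\State \textbf{Input:} $\{\hat Q_k,\hat V_k,\hat J_k\}_{k=0}^K$
\State Independently of $s_0$, draw $j_0$ from a distribution $p$ on $\{1,\dots,K\}$ that maximizes
\begin{equation}\label{eq:init}
\min_{\lambda\in\Lambda}\ \E_{j\sim p}\,\Sec_j[\hat J](\lambda)
\end{equation}
\For{$t=0,1,2,\dots$}
\State Draw $(a_t,j_{t+1})$ from a distribution $p$ on $\mathcal A\times\mathcal N(j_t)$ that maximizes
\begin{equation}\label{eq:step}
\min_{\lambda\in\Lambda}\ \Big\{\E_{(a,j)\sim p}\,\Sec_j[\hat Q(s_t,a)](\lambda)-\Sec_{j_t}[\hat V(s_t)](\lambda)\Big\}
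\end{equation}
\State Execute $a_t$ and observe $s_{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

An affine function of $\lambda$ can be read as a promise, whose intercept is a reward and whose slope is a cost. At time $t$, Algorithm \ref{alg:secant} holds the promise $\Sec_{j_t}[\hat V(s_t)]$. It chooses an action and a new window that honor this promise as nearly as possible for all $\lambda$ at once. The minima in \eqref{eq:init} and \eqref{eq:step} are attained at $\lambda\in\{0,\lmax\}$, so both problems are small linear programs. The only memory of $\hat\pi$ is the index $j_t$, and it does no learning during execution.

\section{Analysis}

We begin with the assumptions on the class and on the data.

\begin{assumption}\label{ass:lip}
The set $\Theta$ lies in a Euclidean ball of radius $R$, and $\theta\mapsto f_\theta(s,a)$ is $G$-Lipschitz for every $(s,a)$.
\end{assumption}

We may therefore take $\log|\mathcal F|\le\dd\log(1+2GR\sqrt n/B)$. The constants $G$ and $R$ enter our bounds only through logarithms.

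\begin{assumption}\label{ass:real}
For every $\lambda\in\Lambda$ there is a $\theta\in\Theta$ with $\E_\nu[(f_\theta-Q_\lambda)^2]\le\eb$.
\end{assumption}

\begin{remark}
The approximation assumption of \cite{mondal2024} ranges over all multipliers and all policy parameters. Assumption \ref{ass:real} keeps the first quantifier and drops the second. In particular, enlarging the class can only decrease $\eb$. Theorem \ref{thm:lower}(c) shows that the first quantifier cannot be dropped too.
\end{remark}

\begin{assumption}\label{ass:cover}
There are $C_{\mathcal S},C_{\mathcal A}\ge1$ such that, for all $s,a,s'$,
\[
P(s'|s,a)\le C_{\mathcal S}\,d^{\pi_0}(s'),\qquad\rho(s)\le C_{\mathcal S}\,d^{\pi_0}(s),\qquad\pi_0(a|s)\ge1/C_{\mathcal A}.
\]
We write $C\triangleq C_{\mathcal S}C_{\mathcal A}$.
\end{assumption}

This is the pushforward coverage condition of \cite{xie2021}. It implies that
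\begin{equation}\label{eq:cover}
\E_{s\sim p}\big[\max_au(s,a)\big]\le C\,\E_\nu[u]\qquad\text{for every }u\ge0,
\end{equation}
whenever $p$ is $\rho$ or a mixture of the distributions $P(\cdot|s,a)$. The law of $s_t$ under any policy is of this form.

\subsection{Estimation of the Lagrangian Values}

Let $D_k(s)\triangleq\max_a|\hat Q_k(s,a)-Q_{\lambda_k}(s,a)|$. We call the estimates \emph{$\kappa$-accurate} if
\begin{equation}\label{eq:accurate}
\E_\pi[D_k(s_t)]\le\kappa\quad\text{and}\quad|\hat J_k-\JD(\lambda_k)|\le\kappa\qquad\text{for all }k,\ t\text{ and }\pi.
\end{equation}

\begin{lemma}\label{lem:tournament}
Let Assumptions \ref{ass:slater}--\ref{ass:cover} hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output of Algorithm \ref{alg:tournament} is $\kappa$-accurate for
\[
\kappa=15HC^3\big(\sqrt{\eb}+\eta\big),\qquad\text{where}\quad\eta\triangleq B\sqrt{\frac{8\log(18Kn|\mathcal F|^3/\delta)}{n}}.
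\]
\end{lemma}

The rest of the upper bound uses only \eqref{eq:accurate}. It applies equally to any other method that estimates optimal value functions in this sense.

\subsection{From Lagrangian Values to a Feasible Policy}

The next lemma shows that, with exact values, the promise in \eqref{eq:step} can be honored up to $H\tau$.

\begin{lemma}\label{lem:game}
For every state $s$ and window $j$, there is a distribution $p$ on $\mathcal A\times\mathcal N(j)$ such that
\[
\E_{(a,j')\sim p}\,\Sec_{j'}[Q(s,a)](\lambda)\ \ge\ \Sec_j[V(s)](\lambda)-H\tau\qquad\text{for all }\lambda\in\Lambda.
\]
\end{lemma}

Summing this inequality along the trajectory gives a bound on the Lagrange function of $\hat\pi$.

\begin{lemma}\label{lem:tracking}
Let Assumption \ref{ass:slater} hold. If the estimates are $\kappa$-accurate, the policy of Algorithm \ref{alg:secant} satisfies
\[
\JL(\hat\pi,\lambda)\ \ge\ J^*-\frac{H^2\lmax}{K}-20H^2K\kappa\qquad\text{for all }\lambda\in\Lambda.
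\]
\end{lemma}

The first error term is the cost of using wide windows. The second is the cost of extrapolating from narrow ones. Balancing them gives an error of order $\sqrt\kappa$.

\subsection{Sample Complexity with One and Two Batches}

In the next two theorems, $\tO$ hides logarithms of $\dd,G,R,H,C,\lmax,1/\epsilon$ and $1/\delta$.

\begin{theorem}\label{thm:one}
Let Assumptions \ref{ass:slater}--\ref{ass:cover} hold, and let $\epsilon\in(0,1]$ satisfy $\epsilon\ge60(H^5C^3\lmax)^{1/2}\eb^{1/4}$. Take $K=\lceil2H^2\lmax/\epsilon\rceil$. One batch of
\[
n=\tO\big(\dd\,C^6H^{12}\lmax^4\,\epsilon^{-4}\big)
\]
trajectories of $\pi_0$ ensures that $\hat\pi$ is an $\ep$-solution with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
The condition on $\epsilon$ says that $\sqrt{\eb}\le\epsilon^2/(3600H^5C^3\lmax)$. The stated $n$ makes $\eta$ satisfy the same bound. Lemma \ref{lem:tournament} then gives $\kappa\le\epsilon^2/(120H^4\lmax)$. Since $2H^2\lmax/\epsilon\le K\le3H^2\lmax/\epsilon$, each error term in Lemma \ref{lem:tracking} is at most $\epsilon/2$. Lemma \ref{lem:dual} completes the proof.
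\end{proof}

A much smaller batch already settles everything except a set of mixing weights. Let $\hat\pi_k$ be a stationary policy that is greedy with respect to $\hat Q_k$.

\begin{lemma}\label{lem:three}
Let Assumption \ref{ass:slater} hold, let the estimates be $\kappa$-accurate, and let $H\tau\le\kappa$. Let $k_-$ and $k_+$ be the smallest and largest elements of
\[
I\triangleq\big\{k:\hat J_k\le\textstyle\min_l\hat J_l+(2H+3)\kappa\big\},
\]
and let $k_0\triangleq\lfloor(k_-+k_+)/2\rfloor$. Then
\begin{enumerate}
\item[(a)] $\JL(\hat\pi_k,\lambda_k)\ge\JD(\lambda_k)-2H\kappa$ for every $k$, and $|\min_k\hat J_k-J^*|\le2\kappa$;
\item[(b)] some mixture $\pi$ of $\hat\pi_{k_-}$, $\hat\pi_{k_0}$ and $\hat\pi_{k_+}$ has $\JL(\pi,\lambda)\ge J^*-14H\kappa$ for all $\lambda\in\Lambda$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:two}
Let Assumptions \ref{ass:slater}--\ref{ass:cover} hold, and let $\epsilon\in(0,1]$ satisfy $\epsilon\ge840H^2C^3\eb^{1/2}$. With probability at least $1-\delta$, both of the following hold.
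\begin{enumerate}
\item[(a)] One batch of $\tO(\dd\,C^6H^6\lmax^2\epsilon^{-2})$ trajectories of $\pi_0$ yields an estimate of $J^*$ with error at most $\epsilon$, and an $\epsilon$-optimal policy for the reward $r+\lambda c$ for every $\lambda\in\Lambda$.
\item[(b)] A second batch of $\tO(H^2\lmax^2\epsilon^{-2})$ trajectories, collected with three policies, yields an $\epsilon$-solution.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\kappa=\epsilon/(28H)$ and $K=\lceil H\lmax/\kappa\rceil$. The stated batch size gives $\eta\le\epsilon/(840H^2C^3)$. By Lemma \ref{lem:tournament}, the estimates are $\kappa$-accurate with probability at least $1-\delta/2$. Part (a) follows from Lemma \ref{lem:three}(a), because rounding $\lambda$ to the grid costs at most $2H\tau\le2\kappa$.

For (b), run each of the three policies of Lemma \ref{lem:three} up to a geometric time $T$. The variable $Hg(s_T,a_T)\in[-H,H]$ is an unbiased estimate of $J_g$ for $g\in\{r,c\}$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the second batch estimates the Lagrange functions of the three policies to within $\epsilon/4$, uniformly on $\Lambda$. Return the mixture that maximizes the minimum over $\Lambda$ of its estimated Lagrange function. Its true Lagrange function is at least $J^*-14H\kappa-\epsilon/2=J^*-\epsilon$ on $\Lambda$, so Lemma \ref{lem:dual} applies.
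\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

Let $H\ge4$, $L\triangleq\lfloor H/2\rfloor-1$ and $\Gamma\triangleq\gamma^{L+1}$. Bernoulli's inequality gives $\Gamma\ge1/2$. The hard CMDPs have actions $\{0,1\}$ and three successive parts. Rewards and costs that are not specified below are zero.

\textbf{Corridor (times $0,\dots,L-1$).} Each layer has $2M$ states, where $M$ is large. Every state carries an unobserved bit $b\in\{\pm1\}$, and each layer has $M$ states of each kind. There is a key $u\in\{0,1\}^L$. In layer $h$, the action $u_h$ earns reward $1$ and keeps the bit. The other action earns nothing and replaces the bit by a fresh uniform one. The next state is uniform among the states of the next layer that carry the resulting bit. The initial state is uniform among the states of layer $0$ with $b=+1$.

\textbf{Labels (time $L$).} There are $N$ states, called labels. If the bit leaving the corridor is $b$, label $j$ is drawn with probability $1/N+z\,b\,\sigma_j$. Here $z\in\{\pm1\}$ is a sign, and $\sigma\in\mathbb R^N$ satisfies $\sum_j\sigma_j=0$ and $|\sigma_j|\le1/(2N)$. At a label, action $1$ \emph{plays} and action $0$ \emph{skips}.

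\textbf{Outcomes (time $L+1$).} Skipping leads to a state with $(r,c)=(0,1)$. Playing at label $j$ leads to a state with $(r,c)=(1,-1)$ with probability $1/2+x_j$, and to a state with $(r,c)=(0,-1)$ otherwise. All three outcomes lead to an absorbing state.

\medskip
It remains to choose $x$ and $\sigma$. For $\epsilon\le10^{-6}$, let $N$ be the largest even integer not exceeding $1/(140\epsilon)$, so that $N\ge1/(160\epsilon)$. Define
\[
y_j\triangleq\frac{2j-N-1}{N}\quad(1\le j\le N),\qquad\chi_j\triangleq\frac{2j(N-j)}{N^3}\le\frac1{2N}\quad(0\le j\le N).
\]
For $e\in\{0,1\}$, \emph{pairing $e$} consists of the pairs $\{j,j+1\}$ with $1\le j<N$ and $j\equiv e\pmod2$. Let $x^e$ be the vector obtained from $y/N$ by averaging within each of these pairs, and let
\[
\sigma^e\triangleq\sum_{1\le j<N,\ j\equiv e}\chi_j(\mathbf 1_{j+1}-\mathbf 1_j),
\]
where $\mathbf 1_j$ is the $j$th coordinate vector. These vectors have three properties:
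\begin{equation}\label{eq:key}
\|x^e-y/N\|_\infty\le N^{-2},\qquad\sum_j\sigma^e_j\,\varphi(x^e_j)=0\ \text{ for every function }\varphi,\qquad\sigma^0+\sigma^1=\frac{2y}{N^2}.
\end{equation}
The second holds because $x^e$ is constant on the pairs of pairing $e$. The third holds because $\chi_0=\chi_N=0$ and $\chi_{j-1}-\chi_j=2y_j/N^2$.

We use three families. Each one ranges over all keys, all assignments of the bits, and all $(e,z)\in\{0,1\}\times\{\pm1\}$.
\begin{enumerate}
\item[(a)] $x=x^e$ and $\sigma=\sigma^e$.
\item[(b)] $x=y/N$ and $\sigma=\sigma^e$.
\item[(c)] There are only three labels $0,1,2$, with $x=0$ and $\sigma=(\mathbf 1_e-\mathbf 1_2)/6$. At label $2$, either action plays with probability $1/4$ and skips otherwise.
\end{enumerate}

\begin{theorem}\label{thm:lower}
Let $H\ge4$ and $\epsilon\le10^{-6}$. Each of the three families satisfies Assumption \ref{ass:slater} with $\cs=1/3$, and Assumption \ref{ass:cover} with uniform $\pi_0$ and $C=24H$. Each admits one linear class, common to all its members, with $\dd\le H+7$, $G=2$ and $R=B\sqrt{\dd}$, for which the following holds. Consider any one-batch learner that uses $n$ trajectories and, on every member of the family, returns an $\epsilon$-solution with probability at least $2/3$. Then, for a universal constant $c_0>0$:
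\begin{enumerate}
\item[(a)] In family (a), Assumption \ref{ass:real} holds with $\eb=0$, and $n\ge c_0\min\{\epsilon^{-4},2^{H/2}\}$.
\item[(b)] In family (b), Assumption \ref{ass:real} holds with $\eb=(160\epsilon)^4$, and $n\ge c_02^{H/2}$.
\item[(c)] In family (c), the class contains $Q_{\lambda^*}$, $Q_r^{\pi^*}$ and $Q_c^{\pi^*}$, where $\pi^*$ is an optimal stationary policy that is greedy for $Q_{\lambda^*}$ at every state. Nevertheless, $n\ge c_02^{H/2}$.
\end{enumerate}
\end{theorem}

Take $H=8\log_2(1/\epsilon)$ in part (a). Then $\dd,H,C$ and $\lmax$ are all $\mathcal O(\log(1/\epsilon))$. Theorems \ref{thm:one}--\ref{thm:lower} show that these CMDPs need $\tilde\Theta(\epsilon^{-4})$ trajectories in one batch, whereas $\tO(\epsilon^{-2})$ suffice for all their Lagrangian MDPs, or for the CMDP in two batches. Part (b) shows that the exponent $1/4$ of $\eb$ in Theorem \ref{thm:one} cannot be improved by a one-batch learner with polynomial sample complexity.

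\begin{remark}
The instances in family (a) look benign to exact policy optimization. Consider a policy that depends on a corridor state only through its layer, and on a label $j$ only through $x_j^e$. Appendix \ref{app:verify} shows that its reward and cost action values lie in the linear class and depend on the state in the same way. The update $\pi\propto\pi\exp(\alpha(Q_r^\pi+\lambda Q_c^\pi))$ therefore preserves this form. Starting from the uniform policy, every iterate of exact primal-dual natural policy gradient is log-linear and has exactly representable advantages. The difficulty arises only for the slightly wrong policies that finite data produce.
\end{remark}

\section{Conclusions and Limitations}

We determined the minimax dependence on $\epsilon$ and on $\eb$ for solving a CMDP from one batch when only the optimal Lagrangian values are realizable. The dual problem can be solved at the usual rate $\epsilon^{-2}$. Recovering a feasible, near-optimal policy costs $\epsilon^{-4}$, and one further round of interaction removes this overhead.

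The polynomial factors in our upper bounds are not optimized. Algorithm \ref{alg:tournament} searches over a cover of the class and is not computationally efficient. Assumption \ref{ass:cover} is stronger than ordinary concentrability, which strengthens the lower bound but narrows the upper bounds. Our assumptions are not comparable with those of \cite{mondal2024}, which include no coverage condition, and our lower bound does not apply to their interactive model. Finally, we treated a single constraint and allowed an output policy with memory. The optimal rates for many constraints and for stationary outputs remain open.

\newpage
\appendix

\section{Proof of Lemma \ref{lem:dual}}

The set of achievable pairs $(J_r,J_c)$ is bounded, and it is convex because policies can be mixed. By Assumption \ref{ass:slater} and the separating hyperplane theorem, there is a $\lambda^*\ge0$ with $\JD(\lambda^*)=J^*$. Weak duality gives $\JD(\lambda)\ge J^*$ for all $\lambda\ge0$. Since $\lambda^*\cs\le\JL(\bar\pi,\lambda^*)\le J^*\le H$, we have $\lambda^*\le\lmax/2$.

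Suppose that $\JL(\pi,\cdot)\ge J^*-\epsilon$ on $\Lambda$. Taking $\lambda=0$ gives $J_r(\pi)\ge J^*-\epsilon$. Moreover,
\[
(\lmax-\lambda^*)J_c(\pi)=\JL(\pi,\lmax)-\JL(\pi,\lambda^*)\ge-\epsilon.
\]
As $\lmax-\lambda^*\ge1$, it follows that $J_c(\pi)\ge-\epsilon$. \qed

\section{Proof of Lemma \ref{lem:tournament}}

Let $(\mathcal B_kf)(s,a)\triangleq r(s,a)+\lambda_kc(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}\max_{a'}f(s',a')$. The empirical average indexed by $(k,f,\xi)$ in Algorithm \ref{alg:tournament} has mean $\E_\nu[\xi(f-\mathcal B_kf)]$, and its summands lie in $[-2B,2B]$. Counting also the averages $\frac1n\sum_i\max_af(s_i^0,a)$ for $f\in\mathcal F$, there are at most $9Kn|\mathcal F|^3$ averages. By Hoeffding's inequality and a union bound, all of them are within $\eta$ of their means with probability at least $1-\delta$. We work on this event and fix $k$.

Put $\zeta\triangleq\sqrt{\eb}+\eta$, and note that $\eta\ge B/\sqrt n$. Clipping does not increase the distance to $Q_{\lambda_k}$, so some $\bar f\in\mathcal F$ has $\E_\nu|\bar f-Q_{\lambda_k}|\le\zeta$. Since $Q_{\lambda_k}=\mathcal B_kQ_{\lambda_k}$, inequality \eqref{eq:cover} gives
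\[
\E_\nu|\bar f-\mathcal B_k\bar f|\le\zeta+\gamma C\zeta\le2C\zeta.
\]
Because $\hat Q_k$ minimizes the empirical criterion, $|\E_\nu[\xi(\hat Q_k-\mathcal B_k\hat Q_k)]|\le2C\zeta+2\eta$ for every $\xi\in\Xi$. With $\Delta\triangleq\hat Q_k-\bar f$, we obtain
\begin{equation}\label{eq:test}
\big|\E_\nu\big[\xi\big(\Delta-(\mathcal B_k\hat Q_k-\mathcal B_k\bar f)\big)\big]\big|\le6C\zeta\qquad\text{for all }\xi\in\Xi.
\end{equation}

Define $m\triangleq\sup_{s,a}\E_{s'\sim P(\cdot|s,a)}\max_{a'}|\Delta(s',a')|\le2B$. Then $|\mathcal B_k\hat Q_k-\mathcal B_k\bar f|\le\gamma m$ everywhere. Choose a threshold $w=iB/\sqrt n$ in the interval $[\gamma m,\gamma m+B/\sqrt n]$. Both indicators $\mathbf 1\{\pm\Delta>w\}$ belong to $\Xi$, so \eqref{eq:test} yields
\[
\E_\nu(\pm\Delta-w)_+\le\E_\nu\big[\mathbf 1\{\pm\Delta>w\}(\pm\Delta-\gamma m)\big]\le6C\zeta.
\]
Hence $\E_\nu(|\Delta|-w)_+\le12C\zeta$. Applying \eqref{eq:cover} to $(|\Delta|-w)_+$ gives
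\[
m\le w+12C^2\zeta\le\gamma m+13C^2\zeta,
\]
that is, $m\le13HC^2\zeta$. Therefore $\E_\nu|\Delta|\le w+12C\zeta\le\gamma m+13C^2\zeta\le13HC^2\zeta$, and
\[
\E_\nu|\hat Q_k-Q_{\lambda_k}|\le14HC^2\zeta.
\]
A last use of \eqref{eq:cover} shows that $\E_\pi[D_k(s_t)]\le14HC^3\zeta$ and $|\hat J_k-\JD(\lambda_k)|\le14HC^3\zeta+\eta$. \qed

\section{Proof of Lemma \ref{lem:game}}

Both sides of the desired inequality are affine in $\lambda$. By the minimax theorem, it suffices to find, for each $\lambda\in\Lambda$, a single pair $(a,j')\in\mathcal A\times\mathcal N(j)$ that satisfies it. There are three cases.

Suppose that $\lambda\in[\lambda_{j-1},\lambda_j]$. Take $j'=j$ and an action $a$ that is optimal at $(s,\lambda)$. Convexity of $Q$ and the Lipschitz property of $V$ give
\[
\Sec_j[Q(s,a)](\lambda)\ge Q_\lambda(s,a)=V_\lambda(s)\ge\Sec_j[V(s)](\lambda)-H\tau.
\]

Suppose that $\lambda>\lambda_j$, so that $j<K$. Take $j'=j+1$ and an action $a$ that is optimal at $(s,\lambda_j)$. The lines $\Sec_{j+1}[Q(s,a)]$ and $\Sec_j[V(s)]$ meet at $\lambda_j$. By convexity and $Q_{\lambda_{j-1}}(s,a)\le V_{\lambda_{j-1}}(s)$,
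\[
Q_{\lambda_{j+1}}(s,a)-Q_{\lambda_j}(s,a)\ \ge\ Q_{\lambda_j}(s,a)-Q_{\lambda_{j-1}}(s,a)\ \ge\ V_{\lambda_j}(s)-V_{\lambda_{j-1}}(s).
\]
The slope of the first line is thus at least that of the second, so the first line is at least as high at $\lambda$.

Suppose that $\lambda<\lambda_{j-1}$, so that $j>1$. Take $j'=j-1$ and an action $a$ that is optimal at $(s,\lambda_{j-1})$. The two lines meet at $\lambda_{j-1}$, and
\[
Q_{\lambda_{j-1}}(s,a)-Q_{\lambda_{j-2}}(s,a)\ \le\ Q_{\lambda_j}(s,a)-Q_{\lambda_{j-1}}(s,a)\ \le\ V_{\lambda_j}(s)-V_{\lambda_{j-1}}(s).
\]
Again $\Sec_{j-1}[Q(s,a)]$ is at least as high as $\Sec_j[V(s)]$ at $\lambda$. \qed

\section{Proof of Lemma \ref{lem:tracking}}

For $\lambda\in\Lambda$, the two coefficients in \eqref{eq:secant} are at most $K$ in absolute value. Also, $|\hat V_k(s)-V_{\lambda_k}(s)|\le D_k(s)$. Replacing the estimates by true values therefore changes the expression in braces in \eqref{eq:step} by at most
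\[
E_t\triangleq2K\sum_{k=j_t-2}^{j_t+1}D_k(s_t),
\]
for every $p$ and $\lambda$. Indices outside $\{0,\dots,K\}$ are omitted from the sum. By Lemma \ref{lem:game}, the distribution $p$ chosen at time $t$ satisfies
\begin{equation}\label{eq:onestep}
\E_{(a,j)\sim p}\,\Sec_j[Q(s_t,a)](\lambda)\ge\Sec_{j_t}[V(s_t)](\lambda)-H\tau-2E_t\qquad\text{for all }\lambda\in\Lambda.
\end{equation}

Fix $\lambda\in\Lambda$ and let $W_t\triangleq\Sec_{j_t}[V(s_t)](\lambda)$. Taking secants is a linear operation that preserves affine functions of $\lambda$. The Bellman equations at $\lambda_{j-1}$ and $\lambda_j$ thus give
\[
\Sec_j[Q(s,a)](\lambda)=r(s,a)+\lambda c(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}\Sec_j[V(s')](\lambda).
\]
The window $j_{t+1}$ is drawn before $s_{t+1}$, so \eqref{eq:onestep} implies
\[
\E\big[r(s_t,a_t)+\lambda c(s_t,a_t)+\gamma W_{t+1}-W_t\big]\ge-H\tau-2\,\E[E_t].
\]
Multiply by $\gamma^t$ and sum over $t$. Since $W_t$ is bounded, the sum telescopes to
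\begin{equation}\label{eq:telescope}
\JL(\hat\pi,\lambda)\ge\E[W_0]-H^2\tau-2\sum_{t\ge0}\gamma^t\,\E[E_t].
\end{equation}

To bound the last term, condition on $j_0$. Since $|j_t-j_0|\le t$, the indices in $E_t$ lie in a fixed set of at most $2t+4$ integers. Given $j_0$, the process is still generated by a policy started from $\rho$. Hence \eqref{eq:accurate} gives $\E[E_t]\le2K(2t+4)\kappa$. As $\sum_t\gamma^t(2t+4)\le4H^2$, we get $2\sum_t\gamma^t\E[E_t]\le16H^2K\kappa$.

It remains to bound $\E[W_0]=\E\,\Sec_{j_0}[\JD](\lambda)$. For each $\lambda'\in\Lambda$, a window $j$ that contains $\lambda'$ has $\Sec_j[\JD](\lambda')\ge\JD(\lambda')\ge J^*$. By the minimax theorem, problem \eqref{eq:init} with $\JD$ in place of $\hat J$ has value at least $J^*$. The two objectives differ by at most $2K\kappa$, so $\E[W_0]\ge J^*-4K\kappa$. Substituting these bounds and $\tau=\lmax/K$ into \eqref{eq:telescope} proves the lemma. \qed

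\section{Proof of Lemma \ref{lem:three}}

Put $\beta\triangleq2H\kappa$. The performance difference identity and the greediness of $\hat\pi_k$ give
\[
\JD(\lambda_k)-\JL(\hat\pi_k,\lambda_k)=\sum_t\gamma^t\,\E_{\hat\pi_k}\big[V_{\lambda_k}(s_t)-Q_{\lambda_k}(s_t,a_t)\big]\le2\sum_t\gamma^t\,\E_{\hat\pi_k}[D_k(s_t)]\le\beta.
\]
The function $\JD$ varies by at most $H\tau\le\kappa$ on each window. Hence $\hat J_k\ge J^*-\kappa$ for all $k$, and $\hat J_k\le J^*+2\kappa$ at both endpoints of a window that contains $\lambda^*$. This proves (a). It also shows that these two endpoints belong to $I$, so $\lambda_{k_-}\le\lambda^*\le\lambda_{k_+}$, and that
\begin{equation}\label{eq:level}
\JD(\lambda_k)\le J^*+\beta+6\kappa\quad(k\in I),\qquad\JD(\lambda_k)>J^*+\beta+\kappa\quad(k\notin I).
\end{equation}

For (b), the minimax theorem reduces the claim to showing that, for each $\lambda\in\Lambda$, one of the three policies has Lagrange value at least $J^*-14H\kappa$.

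If $\lambda>\lambda_{k_+}$, then $k_+<K$, and \eqref{eq:level} applied to $k_++1$ gives $\JD(\lambda_{k_+})>J^*+\beta$. The affine function $\JL(\hat\pi_{k_+},\cdot)$ therefore exceeds $J^*$ at $\lambda_{k_+}$, and it is at most $J^*$ at $\lambda^*$. So it exceeds $J^*$ at $\lambda$. The case $\lambda<\lambda_{k_-}$ is symmetric.

On $[\lambda_{k_-},\lambda_{k_+}]$, consider the affine function $\JL(\hat\pi_{k_0},\cdot)$. It is at least $J^*-\beta$ at $\lambda_{k_0}$, and hence at least $J^*-\beta-\kappa$ at the midpoint of the interval. By \eqref{eq:level}, it is at most $J^*+\beta+6\kappa$ at both endpoints. Its value at each endpoint, and thus on the whole interval, is at least
\[
2(J^*-\beta-\kappa)-(J^*+\beta+6\kappa)=J^*-3\beta-8\kappa\ge J^*-14H\kappa.
\]
This proves (b). \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Verification of the Assumptions}\label{app:verify}

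\textbf{Slater's condition.} The policy that takes action $0$ at every label has $J_c=\Gamma$ in families (a) and (b). In family (c) it plays with probability at most $1/8$, so $J_c\ge3\Gamma/4$. In all cases $J_c\ge1/3$.

\textbf{Coverage.} For $t\le L+1$ we have $(1-\gamma)\gamma^t\ge1/(2H)$. Let $\pi_0$ be uniform.
\begin{itemize}
\item In layer $0$, we have $\rho=Hd^{\pi_0}$, and no transition leads there.
\item In later layers each bit has probability at least $1/4$. So $d^{\pi_0}\ge1/(8HM)$, while transition probabilities are at most $1/M$.
\item Each of the $N$ labels has $d^{\pi_0}\ge1/(4HN)$, and transition probabilities are at most $3/(2N)$.
\item Each outcome has probability at least $1/6$, so $d^{\pi_0}\ge1/(12H)$. The absorbing state has $d^{\pi_0}=\gamma\Gamma\ge3/8$.
\end{itemize}
Thus $C_{\mathcal S}=12H$ and $C_{\mathcal A}=2$ are valid.

\textbf{Optimal values.} Let $R_0\triangleq\sum_{h<L}\gamma^h$, and let $j$ denote the random label. Every policy satisfies
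\begin{equation}\label{eq:values}
\begin{split}
J_c&=\Gamma\big(1-2\Pr(\text{play})\big),\\
J_r+\tfrac14J_c&=R_0+\frac\Gamma4-\sum_{h<L}\gamma^h\Pr(a_h\ne u_h)+\Gamma\,\E\big[x_j\mathbf 1\{\text{play}\}\big].
\end{split}
\end{equation}
In families (a) and (c), the law of $x_j$ is the same as under a uniform label, whatever the bit. For (a), this is the second property in \eqref{eq:key}. Consequently every policy has
\begin{equation}\label{eq:opt}
J_r+\tfrac14J_c\ \le\ R_0+\frac\Gamma4+\frac\Gamma N\sum_j(x_j)_+.
\end{equation}
Let $\pi^*$ follow the key in the corridor. In family (a), let it play with probability $1$, $1/2$ or $0$ according as $x_j^e$ is positive, zero or negative. Since $N$ is even, $x^e_{N+1-j}=-x_j^e$, so $\Pr(\text{play})=1/2$. In family (c), let it play with probability $1/4$ at label $e$ and with probability $1$ at label $1-e$. Labels $e$ and $2$ are then treated alike, and again $\Pr(\text{play})=1/2$. In both families $J_c(\pi^*)=0$, and \eqref{eq:opt} holds with equality. Hence $\pi^*$ is optimal, $\lambda^*=1/4$ is an optimal multiplier, and $J^*$ equals the right-hand side of \eqref{eq:opt}.

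\textbf{Realizability.} For families (a) and (b), use the following $2L+7$ features:
\begin{itemize}
\item the indicators of (time, action) for times $0,\dots,L$;
\item the indicators of the three outcomes;
\item the functions $x^0_j\mathbf 1\{a=1\}$ and $x^1_j\mathbf 1\{a=1\}$, supported on the labels.
\end{itemize}
In family (a), consider a stationary policy that depends on a corridor state only through its layer and on a label only through $x_j^e$. Its action values at the labels are affine in $x_j^e$, and its state values there are functions of $x^e_j$. By \eqref{eq:key}, the expected value of the label does not depend on the bit. By backward induction, its action values in the corridor depend only on the layer and the action. The same induction applies to the optimal values, so $Q_\lambda$ is in the span of the features for every $\lambda$. For $\lambda\in\Lambda$ the coefficients are at most $B$ in absolute value, and the feature vectors have norm at most $2$.

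Replacing $x^e$ by $y/N$ changes no expected cost and changes the expected return of any policy, from any state and action, by at most $N^{-2}$. So $Q_\lambda$ and $J^*$ change by at most $N^{-2}$, and family (b) has $\eb\le N^{-4}\le(160\epsilon)^4$.

For family (c), use the $2L+9$ indicators of (layer, action), of (label, action) and of the outcomes. The functions $V_r^{\pi^*}$, $V_c^{\pi^*}$ and $V_{1/4}$ each take equal values at labels $e$ and $2$. Hence $Q_r^{\pi^*}$, $Q_c^{\pi^*}$ and $Q_{1/4}$ do not depend on the bit, and they lie in the span. Both actions have the same value of $Q_{1/4}$ at every label, so $\pi^*$ is greedy at every state.

\subsection{Reduction to an Anonymous Environment}

It suffices to show that every learner with
\begin{equation}\label{eq:budget}
n\le\tfrac1{250}\min\{2^L,N^4\}\ \text{ in family (a)},\qquad n\le\tfrac1{250}2^L\ \text{ in families (b) and (c)},
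\end{equation}
succeeds with probability less than $2/3$ on a random member of the family. Indeed, $2^L\ge2^{H/2}/4$ and $N\ge1/(160\epsilon)$.

Draw $u$, $e$ and $z$ independently and uniformly. For each layer $h$, draw a uniform bijection $\psi_h$ from $\{\pm1\}\times\{1,\dots,M\}$ to the states of that layer, which determines their bits. Entering layer $h$ with bit $b$ means entering $\psi_h(b,i)$ for a fresh uniform index $i$.

The \emph{anonymous environment} has the same dynamics of bits, labels and outcomes, and the same rewards and costs. However, each corridor state shown to the agent is uniform on its layer and independent of everything else. Let $\tilde J_g(\pi)$ denote the value of $\pi$ there. It depends on $(u,e,z)$ but not on the bijections.

Fix $(u,e,z)$, and consider any experiment with at most $n+2$ trajectories. If the indices drawn in a layer are distinct, the states shown in that layer are uniform draws without replacement, whatever the bits are. In each layer, a repeated index has probability at most $\binom{n+2}2/M$. Sampling the states with and without replacement differs by at most $\binom{n+2}2/(2M)$ in total variation. The laws of the transcript in the random and the anonymous environments therefore differ by at most $\omega\triangleq L(2^L+2)^2/M$ in total variation.

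Apply this to the experiment that runs the learner and then runs its output $\pi$ twice, independently. Let $Z_1,Z_2$ be the two discounted sums of $g\in\{r,c\}$. The variable $(Z_1-\tilde J_g(\pi))(Z_2-\tilde J_g(\pi))$ is at most $4H^2$ in absolute value. Its mean is zero in the anonymous environment, and is $\E[(J_g(\pi)-\tilde J_g(\pi))^2]$ in the random one. Hence the latter is at most $8H^2\omega$. Choose $M$ so large that $\omega(1+64H^2/\epsilon^2)\le0.01$. By Markov's inequality, except with probability $64H^2\omega/\epsilon^2$,
\begin{equation}\label{eq:close}
|J_g(\pi)-\tilde J_g(\pi)|\le\epsilon/2\qquad\text{for both }g\in\{r,c\}.
\end{equation}

Put $\epsilon'\triangleq2\epsilon$. Given $u$, call $\pi$ \emph{good for $(e,z)$} if $\tilde J_r(\pi)\ge J^*-\epsilon'$ and $\tilde J_c(\pi)\ge-\epsilon'$. For family (b), we evaluate these conditions in the corresponding member of family (a). Under \eqref{eq:close}, an $\epsilon$-solution is good. For family (b), this uses $2N^{-2}\le\epsilon/2$, which holds because $\epsilon\le10^{-6}$. We conclude that
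\begin{equation}\label{eq:reduction}
\Pr(\text{success})\le\Pr\nolimits_{\mathrm{anon}}\big(\text{the output is good for }(e,z)\big)+0.01.
\end{equation}

\subsection{No Policy Is Good for Three Models}

\begin{lemma}\label{lem:conflict}
For every key $u$, a policy is good for at most two of the four pairs $(e,z)$.
\end{lemma}
\begin{proof}
It suffices to treat families (a) and (c). In family (c), we write $\sigma^e=(\mathbf 1_e-\mathbf 1_2)/6$ and $N=3$. Fix a policy in the anonymous environment, and let $q$ be the probability that it departs from the key at least once. Suppose that label $j$ is presented after the corridor. Let $p_j\in[0,1]$ be the probability that the policy has followed the key and plays. Let $p_j'\in[0,q]$ be the probability that it has departed from the key and plays. None of these numbers depends on $(e,z)$.

Given the observed history of the corridor, the label has law $1/N+z\sigma^e$ if the key was followed, and is uniform otherwise. Thus
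\[
\Pr(\text{play})=\mu+z\langle\sigma^e,p\rangle,\qquad\text{where }\mu\triangleq\frac1N\sum_j(p_j+p_j').
\]
Relations \eqref{eq:values} and \eqref{eq:opt} also hold in the anonymous environment. For a good policy, \eqref{eq:opt} gives $\tilde J_c\le4(J^*-\tilde J_r)\le4\epsilon'$. Since $\Gamma\ge1/2$, a good policy satisfies
\begin{equation}\label{eq:good}
\big|\mu+z\langle\sigma^e,p\rangle-\tfrac12\big|\le4\epsilon',\qquad\tilde J_r+\tfrac14\tilde J_c\ge J^*-\tfrac54\epsilon'.
\end{equation}

Suppose that the policy is good for three pairs. These include both signs for some $e$, and one sign for $1-e$. The first inequality of \eqref{eq:good} gives
\begin{equation}\label{eq:hidden}
|\mu-\tfrac12|\le4\epsilon',\qquad|\langle\sigma^e,p\rangle|\le4\epsilon',\qquad|\langle\sigma^{1-e},p\rangle|\le8\epsilon'.
\end{equation}
Next, average the second inequality over the two signs for $e$, which makes the label uniform. The loss in the corridor is at least $\Gamma q$. Using \eqref{eq:values}, the formula for $J^*$ and $\Gamma\ge1/2$, we get
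\begin{equation}\label{eq:gain}
\frac1N\sum_j(x_j)_++q-\frac1N\langle x,p+p'\rangle\le\frac52\epsilon'.
\end{equation}

In family (a), $\frac1N\sum_j(y_j)_+=\frac14$. By \eqref{eq:key} and \eqref{eq:hidden},
\[
\frac1N\sum_j(x^e_j)_+\ge\frac1{4N}-\frac1{N^2},\qquad
\frac1N\langle x^e,p\rangle\le\frac12\langle\sigma^0+\sigma^1,p\rangle+\frac1{N^2}\le6\epsilon'+\frac1{N^2}.
\]
Also $\frac1N\langle x^e,p'\rangle\le q$. Substituting in \eqref{eq:gain} gives $\frac{17}2\epsilon'\ge\frac1{4N}-\frac2{N^2}\ge\frac1{8N}$. This contradicts $\epsilon'\le1/(70N)$.

In family (c), \eqref{eq:gain} gives $q\le\frac52\epsilon'$. We have $p_2\le1/4$, so \eqref{eq:hidden} gives $p_0,p_1\le1/4+48\epsilon'$. Hence $\mu\le1/4+35\epsilon'$. This contradicts $\mu\ge1/2-4\epsilon'$.
\end{proof}

\subsection{Final Result}

Let $\mathbb P_{e,z}$ be the joint law of the key, the data and the learner's output in the anonymous environment with parameters $(e,z)$. Let $\mathbb P_e$ be the same law with $\sigma$ replaced by zero.

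The two environments can be coupled to agree on every trajectory that departs from the key. The learner fixes its policies before seeing any data, and the observations before step $h$ of a trajectory are independent of $u_h$. Each trajectory therefore follows the whole key with probability $2^{-L}$. By \eqref{eq:budget},
\[
\mathrm{TV}(\mathbb P_{e,z},\mathbb P_e)\le n2^{-L}\le0.004.
\]

In families (b) and (c), $\mathbb P_e$ does not depend on $e$, and we call it $\mathbb P_*$. In family (a), let $\mathbb P_*$ be the law with $\sigma=0$ and $x=y/N$. Under $\mathbb P_e$ and $\mathbb P_*$, each trajectory differs only in one Bernoulli transition. Its two parameters lie in $[7/16,9/16]$ and differ by at most $N^{-2}$, so its Kullback--Leibler divergence is at most $5N^{-4}$. The chain rule and Pinsker's inequality give
\[
\mathrm{TV}(\mathbb P_e,\mathbb P_*)\le\sqrt{5n/(2N^4)}\le0.1.
\]

The law $\mathbb P_*$ does not depend on $(e,z)$. By Lemma \ref{lem:conflict}, the $\mathbb P_*$-probability that the output is good, averaged over $(e,z)$, is at most $1/2$. Combining these bounds with \eqref{eq:reduction}, we obtain
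\[
\Pr(\text{success})\le0.5+0.004+0.1+0.01<\tfrac23.
\]
So the learner succeeds with probability less than $2/3$ on some member of the family, which proves Theorem \ref{thm:lower}. \qed

\end{document}
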